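# How much sender marginal information is needed for secret-key distillation from compound cqq sources?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward secret-key capacity of a compound classical-quantum-quantum (cqq) source can increase when the sender is told her own marginal distribution. We ask how many bits of this sender marginal information (SMI) are needed to come within $\epsilon$ of the capacity with full SMI, in the worst case over sources with a fixed sender alphabet of size $k\ge2$. If the receiver and the eavesdropper hold systems of fixed dimension, the number grows polynomially in $1/\epsilon$. We determine the exponent up to a factor of two for classical systems, and for quantum systems when $k\ge3$. For classical systems of arbitrary finite size the number is $\exp\Theta(\log^{2k-1}(1/\epsilon))$. If $k\ge4$ and each of the two parties holds one qubit in addition, it is $\exp(\epsilon^{-\Theta(1)})$. Every lower bound comes from a source whose capacity exceeds $\epsilon$ with full SMI and is zero with fewer bits. A helper who knows the whole state needs a number of bits that is only polylogarithmic in these amounts.

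## I. Introduction

Two parties who observe correlated data can turn them into a secret key by public discussion, provided the eavesdropper's data are poor enough. The optimal rates for one-way discussion were found by Ahlswede and Csiszár [1] for classical sources (see also Maurer [2]). Devetak and Winter [3] found them for cqq sources, in which the receiver and the eavesdropper hold quantum systems.

Boche and Janßen [4] studied compound cqq sources, where the legitimate parties know only a set of possible states. They discovered that telling the sender the exact distribution $p$ of her own data can raise the capacity from zero to one, although she can estimate $p$ to any accuracy herself. They determined the capacity with this sender marginal information, and proved that the information is useless for sources satisfying a regularity condition.

Full SMI consists of real numbers, but in the example of [4] a single bit about $p$ is enough. We ask how many bits the sender may need in general. One might expect $O(\log(1/\epsilon))$ bits to suffice for a rate loss of $\epsilon$ in fixed dimension, since this many bits describe the entire state accurately enough. The answer is much larger.

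| Systems of receiver and eavesdropper | Sender alphabet | Bits of SMI needed in the worst case |
|---|---|---|
| fixed dimension | $k\ge2$ | $\epsilon^{-\Theta(1)}$ |
| classical, of any finite size | $k\ge2$ | $\exp\Theta(\log^{2k-1}(1/\epsilon))$ |
| classical of any finite size, plus one qubit | $k\ge4$ | $\exp(\epsilon^{-\Theta(1)})$ |

For example, if each of the three parties holds one classical bit, then $p$ is a single number. Still, order $\epsilon^{-1/2}$ bits about it can be necessary.

The reason is that $p$ selects a *set* of possible receivers and eavesdroppers, and the sender needs to learn about this set. We construct large families of channels with the following property. However the family is divided into receivers and eavesdroppers, a key can be distilled at rate greater than $\epsilon$. No encoder serves two different divisions, so the sender needs one bit for each member of the family.

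### Related work

The closest work is [4]. Its counterexample gives a lower bound of one bit. Its achievability proof uses a finite covering of the power set of the state space, and so implicitly gives a polynomial upper bound in fixed dimension, with exponent $4(\dim\mathcal H_{ABE})^2$. We know of no larger lower bound, and of no upper bound independent of the receivers' size.

Other treatments of compound key distillation assume finitely many marginals [5] or a known marginal [6, 7]. Compound wiretap channels with and without full state information are compared in [8].

Compound wiretap coding has been used to construct secret sharing schemes [9, 10]. We use the connection in the other direction. Our tool is conditional disclosure of secrets [11], in the amortized form due to Applebaum, Arkis, Raykov and Vasudevan [12] and Applebaum and Arkis [13]. A related construction is Potechin's [14].

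The letter-by-letter continuity argument is that of Leung and Smith [15]; see [16] for compound wiretap channels. We also use the method of Kolmogorov and Tikhomirov for counting analytic functions [17], and a theorem of Reichstein and Vistoli on characteristic polynomials [18]. The states in Section VIII are modelled on the propagation terms of the Feynman–Kitaev clock [19].

### Outline

Section II fixes notation, and Section III contains the definitions and the main results. Sections IV and V give a general upper bound and a general lower bound. These are applied to the three rows of the table in Sections VI, VII and VIII. Two auxiliary results are proved in the appendices.

## II. Notation and preliminary results

All alphabets are finite and all Hilbert spaces are finite dimensional. The sender's alphabet is $\mathcal X=\{1,\dots,k\}$ with $k\ge2$. The functions $\log$ and $\exp$ have base two, and $h$ is the binary entropy. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $k$ and, where it occurs, on the dimension $d$.

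A *channel* $V$ assigns a density matrix $V(x)$ to each $x\in\mathcal X$. It is *classical* if these matrices are diagonal. A *degraded version* of $V$ is a channel $\mathcal N\circ V$ with $\mathcal N$ completely positive and trace preserving. We write $\chi(P,V^{\otimes n})$ for the Holevo quantity of a distribution $P$ on $\mathcal X^n$. The Alicki–Fannes inequality [20] states that $\|\rho-\sigma\|_1\le\delta\le\frac12$ implies
$$|S(A|B)_\rho-S(A|B)_\sigma|\le4\delta\log\dim\mathcal H_A+2h(\delta).\tag{1}$$

Let $\mathfrak M(p,n)$ be the set of Markov chains $\gamma=(T\leftarrow U\leftarrow X^n)$ in which $X^n$ has distribution $p^n$. With $B^n$ the output of $V^{\otimes n}$ on input $X^n$, put
$$I_\gamma(V):=\tfrac1nI(U;B^n|T).$$
We compare channels, possibly with different output spaces, by the pseudometric
$$\Delta(V,W):=\sup_{n,P}\tfrac1n\left|\chi(P,V^{\otimes n})-\chi(P,W^{\otimes n})\right|.$$

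**Lemma 1.** *Let $V,W$ be channels.*

1. *For every $\gamma$, $|I_\gamma(V)-I_\gamma(W)|\le2\Delta(V,W)$.*
2. *If $\max_x\|V(x)-W(x)\|_1\le\delta\le\frac12$, then $\Delta(V,W)\le4\delta\log k+2h(\delta)$.*
3. *If $V$ and $W$ are classical, then $\Delta(V,W)=\max_p|\chi(p,V)-\chi(p,W)|$.*

*Proof.* We have $I(U;B^n|T)=I(X^n;B^n|T)-I(X^n;B^n|UT)$. Both terms are averages of Holevo quantities, which gives the first claim.

For the others, replace $V$ by $W$ one position at a time. Let $R$ denote the outputs at the positions other than $i$. Then
$$I(X^n;B_iR)=I(X^n;R)+I(X_i;B_i|R),$$
and only the last term depends on the channel at position $i$. It equals $S(X_i|R)-S(X_i|B_iR)$, so (1) gives the second claim. If $R$ is classical, it is an average of one-letter Holevo quantities, with the same input distributions for $V$ and $W$. This gives the third claim. ∎

## III. Basic definitions and main results

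### A. Source model

Let $V$ be a channel with outputs on $\mathcal H_B\otimes\mathcal H_E$ and marginals $V_B,V_E$. Put $\rho(p,V):=\sum_xp(x)|x\rangle\langle x|\otimes V(x)$. A compound cqq source is generated by a set
$$\mathfrak I=\{\rho(p,V):\ p\in\mathcal P,\ V\in\mathcal V_p\}.$$
We call it *Cartesian* if $\mathcal V_p$ does not depend on $p$. Since $\|\rho(p,V)-\rho(q,V)\|_1=\|p-q\|_1$, Cartesian sources are regular in the sense of [4].

The source is *of class* $\mathfrak F$ if all its channels $V_B$ and $V_E$ belong to $\mathfrak F$. For $d\ge2$ we consider the following classes.

- $\mathfrak C_d$ consists of the classical channels with $d$ outputs, and $\mathfrak C_\infty:=\bigcup_d\mathfrak C_d$.
- $\mathfrak Q_d$ consists of the channels with output space $\mathbb C^d$.
- $\mathfrak H_d$ consists of the channels $V(x)=\bigoplus_yV_y(x)$ with any finite number of $d\times d$ blocks. The output is a $d$-level system together with a classical register.

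### B. Limited marginal information: Definitions and results

We use the protocols of [4]. An $(n,M,L,\mu)$ protocol has a stochastic encoder $F$ which maps $X^n$ to a key $K$ with $M$ values and a public message $\Lambda$ with $L$ values. For each message it has a measurement on $B^n$, with outcome $K'$. For every state of the source it must satisfy
$$\Pr(K\ne K')\le\mu,\qquad\log M-S(K|\Lambda E^n)\le\mu.\tag{2}$$
The second quantity is the *security index*. It is the relative entropy of $\rho_{K\Lambda E^n}$ with respect to the product of a uniform key and $\rho_{\Lambda E^n}$. In a protocol *with SMI* the encoder $F_p$ may depend on $p$, while the measurements may not.

A rate $R$ is achievable if, for all $\mu,\delta>0$ and all large $n$, there are protocols with $\log M\ge n(R-\delta)$ and $\log L=O(n)$. The capacities without and with SMI are $K_\to$ and $K_{\to,SMI}$.

Reducing a key modulo $M'$ increases its security index by at most $\log(1+M'/M)$. We may therefore prescribe the exact key size at any rate below capacity, and we do so without further comment.

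Write
$$R_\gamma(\mathcal V):=\inf_{V\in\mathcal V}I_\gamma(V_B)-\sup_{V\in\mathcal V}I_\gamma(V_E).$$

**Theorem 2** (Boche and Janßen [4, Theorems 8 and 9, Lemma 18]). *Every compound cqq source satisfies*
$$K_{\to,SMI}(\mathfrak I)=\sup_n\ \inf_{p\in\mathcal P}\ \sup_{\gamma\in\mathfrak M(p,n)}R_\gamma(\mathcal V_p).$$
*For regular sources, in particular for Cartesian ones, $K_\to(\mathfrak I)$ has the same value.*

**Definition 3.** A protocol with SMI *uses $b$ bits* if the family $(F_p)_{p\in\mathcal P}$ has at most $2^b$ distinct members. The capacity for such protocols is $K_{\to,b}(\mathfrak I)$.

Thus a helper who knows $p$ tells the sender which of $2^b$ encoders to use. The helper's rule is arbitrary and may depend on the blocklength.

**Definition 4.** Let $b(\epsilon,\mathfrak F)$ be the least integer $b\ge0$ such that
$$K_{\to,b}(\mathfrak I)\ge K_{\to,SMI}(\mathfrak I)-\epsilon$$
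for all sources of class $\mathfrak F$. Let $b_0(\epsilon,\mathfrak F)$ be the least integer $b\ge0$ such that $K_{\to,b}(\mathfrak I)>0$ for all sources of class $\mathfrak F$ with $K_{\to,SMI}(\mathfrak I)>\epsilon$.

Clearly $b_0\le b$. The next three theorems are our main results. Each holds for all sufficiently small $\epsilon>0$.

**Theorem 5.** *Let either $\mathfrak F=\mathfrak C_d$ and $D=k(d-1)$, or $k\ge3$, $\mathfrak F=\mathfrak Q_d$ and $D=(k-1)(d^2-1)$. Then*
$$c\,\epsilon^{-(D-1)/2}\le b_0(\epsilon,\mathfrak F)\le b(\epsilon,\mathfrak F)\le C\,\epsilon^{-(D-1)}\log^D(1/\epsilon).$$
*The upper bound for $\mathfrak Q_d$ also holds when $k=2$.*

Since $\mathfrak C_d\subset\mathfrak Q_d$, the growth is polynomial in that last case too.

**Theorem 6.** *For every $k\ge2$,*
$$c\log^{2k-1}(1/\epsilon)\le\log b_0(\epsilon,\mathfrak C_\infty)\le\log b(\epsilon,\mathfrak C_\infty)\le C\log^{2k-1}(1/\epsilon).$$

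**Theorem 7.** *For $k\ge4$ and $d\ge2$,*
$$\epsilon^{-c}\le\log b_0(\epsilon,\mathfrak H_d)\le\log b(\epsilon,\mathfrak H_d)\le\epsilon^{-C}.$$

**Remark 8.** Suppose the helper may choose the encoder as a function of the whole state. Our upper bound proofs show that the rate $K_{\to,SMI}-\epsilon$ is then reached with $C\log(1/\epsilon)$, $C\log^{2k-1}(1/\epsilon)$ and $\epsilon^{-C}$ bits, respectively, in the settings of the three theorems.

The three proofs have the same plan. Proposition 9 turns a net of channels into an upper bound. Proposition 11 turns a list of Holevo quantities which can be varied independently into a lower bound. We then find a net and such a list for each class.

## IV. Secret-key distillation with finitely many bits of SMI

An *$\eta$-net* for $\mathfrak F$ is a finite set of channels such that every member of $\mathfrak F$ is within $\Delta$-distance $\eta$ of one of them. A *chain* is a sequence of channels, each a degraded version of its predecessor.

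**Proposition 9.** *Suppose $\mathfrak F$ has an $\epsilon/8$-net consisting of $J$ chains with at most $N$ elements each. Then*
$$b(\epsilon,\mathfrak F)\le2J\lceil\log(N+1)\rceil.$$
*A helper who knows the whole state attains the rate $K_{\to,SMI}-\epsilon$ with $2\lceil\log(JN)\rceil$ bits.*

*Proof.* Round each member of $\mathfrak F$ to a net element within distance $\epsilon/8$. Let $\tilde R_\gamma(\mathcal V)$ be $R_\gamma(\mathcal V)$ with all $V_B$ and $V_E$ rounded. By Lemma 1, $|R_\gamma-\tilde R_\gamma|\le\epsilon/2$.

Define the *label* of $\mathcal V$ as follows. For each chain, record the most degraded rounded $V_B$ and the least degraded rounded $V_E$ occurring in it, or that there is none. There are at most $(N+1)^{2J}$ labels. By data processing, $\tilde R_\gamma(\mathcal V)$ depends on $\mathcal V$ only through its label.

Let $\mathcal P_\omega$ be the set of $p$ for which $\mathcal V_p$ has label $\omega$, and let $\mathcal V_\omega$ be the union of these $\mathcal V_p$. The union again has label $\omega$. Hence
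$$R_\gamma(\mathcal V_\omega)\ge R_\gamma(\mathcal V_p)-\epsilon\qquad(p\in\mathcal P_\omega,\ \gamma\in\mathfrak M(p,n)).\tag{3}$$
By Theorem 2, the Cartesian source generated by $\mathcal P_\omega$ and $\mathcal V_\omega$ has capacity at least $K_{\to,SMI}(\mathfrak I)-\epsilon$ without SMI. The helper sends $\omega$. The sender publishes it and runs a protocol for this Cartesian source.

For the second claim, label a state by its pair of rounded channels. Let $\mathcal P_\omega$ and $\mathcal V_\omega$ collect the marginals and the channels of the states with label $\omega$. For $p\in\mathcal P_\omega$, some member of $\mathcal V_p$ has label $\omega$, so $\tilde R_\gamma(\mathcal V_\omega)\ge\tilde R_\gamma(\mathcal V_p)$. Thus (3) holds again, and we conclude in the same way. ∎

## V. Sources which require many bits of SMI

**Definition 10.** A class $\mathfrak F$ *contains an $(n,r,s)$-cube* if there are distributions $P_0,\dots,P_r$ on $\mathcal X^n$, and a set of channels in $\mathfrak F$ with a common output space, on which the vector
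$$\big(\chi(P_i,V^{\otimes n})\big)_{i=0}^r$$
takes every value in some cube $\prod_{i=0}^r[c_i,c_i+s]$.

**Proposition 11.** *Suppose $\mathfrak F$ contains an $(n,r,s)$-cube with $r\ge1$. Let $m\ge2$ be an integer with $m^r\ge3$. Then*
$$b_0(\epsilon,\mathfrak F)\ge m^r\qquad\text{whenever}\qquad0<\epsilon\le\frac{s}{8n(2k)^nr^3m^2}.$$

The number of bits is exponential in $r$, while the rate decreases only polynomially in $r$. This comes from the following result on conditional disclosure of secrets. Appendix A gives a proof in the form we need. Put $Z:=\{0,\dots,m-1\}^r$, and call its nonempty proper subsets *patterns*.

**Lemma 12** (cf. [13]). *For every pattern $S$ there are an integer $\ell$, a uniform $\ell$-bit string $K$, a random variable $Y$, and random $4\ell$-bit strings $M_{i,j}$ ($1\le i\le r$, $0\le j<m$) with the following property. The tuple $(Y,M_{1,z_1},\dots,M_{r,z_r})$ determines $K$ if $z\in S$, and is independent of $K$ if $z\notin S$.*

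Let $(V_z)_{z\in Z}$ be channels with a common output space, and let $\mathcal P_0:=\{p:\ \min_xp(x)\ge1/(2k)\}$. To each pattern we associate the Cartesian source
$$\mathfrak J(S):=\{\rho(p,V_z\otimes V_{z'}):\ p\in\mathcal P_0,\ z\in S,\ z'\notin S\}.$$
Here the receiver obtains $V_z(x)$ and the eavesdropper obtains $V_{z'}(x)$. For a given protocol, reliability depends only on $(p,z)$ and security only on $(p,z')$.

The patterns of the form $\{z:z_i\ge j\}$ or $\{z:z_i\le j\}$ are called *half-spaces*. There are $J=2r(m-1)$ of them.

**Lemma 13.** *If $K_\to(\mathfrak J(H))\ge\kappa>0$ for every half-space $H$, then $K_\to(\mathfrak J(S))\ge\kappa/(4J)$ for every pattern $S$.*

*Proof.* Fix $0<\kappa'<\kappa$ and $\mu>0$. Take $\ell$ from Lemma 12, let $N$ be large, and put $t:=\lfloor N\kappa'/(4\ell)\rfloor$. For each half-space $H$ there is a protocol for $\mathfrak J(H)$ of blocklength $N$ which satisfies (2) and has a key of $4\ell t$ bits.

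The sender runs these protocols on $J$ disjoint blocks. Denote the keys by $K^{\ge}_{i,j}$ and $K^{\le}_{i,j}$, and set $K^\ge_{i,0}=K^\le_{i,m-1}=0$. She then generates $t$ independent copies of the variables of Lemma 12. We keep the names $K,Y,M_{i,j}$ for their concatenations. She publishes $Y$ and all the strings
$$M_{i,j}\oplus K^\ge_{i,j}\oplus K^\le_{i,j}.\tag{4}$$
Let $\Lambda$ comprise everything that has been published.

*Reliability.* A receiver with channel $V_z$ lies in both half-spaces belonging to $(i,z_i)$, whenever these exist. With a measurement depending on $z$, he therefore recovers all $M_{i,z_i}$, except with probability $J\mu$. If $z\in S$, Fano's inequality gives
$$I(K;\Lambda B^{JN})\ge(1-J\mu)\ell t-1.$$

*Secrecy.* Let the eavesdropper have channel $V_{z'}$ with $z'\notin S$. The joint state of the $J$ keys, their public messages and her systems is a tensor product over the blocks. Form an ideal state by replacing the key of each half-space not containing $z'$ with an independent uniform string. The relative entropy of the real state with respect to the ideal one is a sum of security indices, so it is at most $J\mu$.

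If $j\ne z'_i$, one of the two keys in (4) has been replaced, and that key is used nowhere else. In the ideal state these strings (4) are therefore uniform and independent of $K$ and the rest of her view. By Lemma 12, $K$ is then independent of $\Lambda E^{JN}$. Mutual information is at most the relative entropy with respect to any product state. Monotonicity of relative entropy thus gives, in the real state,
$$I(K;\Lambda E^{JN})\le J\mu.$$

Now take $\gamma\in\mathfrak M(p,JN)$ with $U=(K,\Lambda)$ and $T=\Lambda$. Since $I(K;\Lambda)$ does not depend on the channel,
$$I_\gamma(V_z)-I_\gamma(V_{z'})\ge\frac{(1-J\mu)\ell t-1-J\mu}{JN}$$
for all $p\in\mathcal P_0$, $z\in S$ and $z'\notin S$. By Theorem 2 this is a lower bound on $K_\to(\mathfrak J(S))$. Let $N\to\infty$, then $\mu\to0$ and $\kappa'\to\kappa$. ∎

*Proof of Proposition 11.* Put $\delta:=s/(rm)$. For each $z\in Z$ choose a channel $V_z$ from Definition 10 with
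$$\chi(P_i,V_z^{\otimes n})=c_i+\delta z_i\quad(1\le i\le r),\qquad\chi(P_0,V_z^{\otimes n})=c_0+s-\delta\sum_iz_i.$$

*Every pattern supports a key.* Let $\lambda:=(2k)^{-n}$, $p\in\mathcal P_0$ and $\emptyset\ne G\subset\{0,\dots,r\}$. The sender draws $l\in G$ uniformly and accepts her word $x^n$ with probability $\lambda P_l(x^n)/p^n(x^n)$, which is at most one. Let $T$ record $l$ and the decision. Let $U=(T,X^n)$ on acceptance and $U=T$ otherwise. Acceptance has probability $\lambda$, and an accepted word has distribution $P_l$. Hence
$$I_\gamma(V_z)=\frac{\lambda}{n|G|}\sum_{l\in G}\chi(P_l,V_z^{\otimes n}).$$
Up to a constant, this is $\lambda\delta z_i/n$ for $G=\{i\}$, and $-\lambda\delta z_i/(nr)$ for $G=\{0,\dots,r\}\setminus\{i\}$. By Theorem 2, every half-space has capacity at least $\lambda\delta/(nr)$. Lemma 13 now gives
$$K_\to(\mathfrak J(S))\ge\frac{\lambda\delta}{8nr^2(m-1)}>\epsilon\tag{5}$$
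for every pattern $S$.

*The source.* For each pattern choose a sequence $(p_{S,l})_{l\in\mathbb N}$ in $\mathcal P_0$ converging to the uniform distribution $\pi$, with all $p_{S,l}$ distinct. Define
$$\mathfrak I:=\{\rho(p_{S,l},V_z\otimes V_{z'}):\ S\text{ a pattern},\ l\in\mathbb N,\ z\in S,\ z'\notin S\}.$$
A sender with SMI knows $S$ and can publish it. So $K_{\to,SMI}(\mathfrak I)>\epsilon$ by (5).

*Fewer bits give no key.* Consider an $(N,M,L,\mu)$ protocol for $\mathfrak I$ which uses fewer than $m^r$ bits. For each $S$ select an encoder which is used for infinitely many $p_{S,l}$. There are $2^{m^r}-2>2^{m^r-1}$ patterns, so two of them, $S$ and $S'$, have the same selected encoder $F$. Exchanging them if necessary, we find $z\in S\setminus S'$.

For fixed $N$ and $F$, both quantities in (2) are continuous in $p$. Passing to the limit along the two sequences shows that, at the marginal $\pi$, the encoder $F$ is reliable for the channel $V_z$ and also secure against it. With $B^N$ the output of $V_z^{\otimes N}$, Fano's inequality and (2) give
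$$\log M-\mu\le S(K|\Lambda B^N)\le1+\mu\log M.\tag{6}$$
For $\mu<1$ this bounds $M$ independently of $N$. Hence $K_{\to,b}(\mathfrak I)=0$ for all $b<m^r$. ∎

**Remark 14.** The source just constructed is irregular, as it must be by Theorem 2. Finite sources, which are regular, show the same behaviour up to any prescribed blocklength $N_0$. Keep only one marginal for each pattern, and choose these marginals pairwise within $1/(16N_0)$ in $\|\cdot\|_1$. The capacity still exceeds $\epsilon$. For $N\le N_0$, inequality (1) shows that the two outer terms of (6) obey the same inequality up to an additional $\frac14\log M+1$. With fewer than $m^r$ bits and $\mu\le\frac14$, the key therefore has fewer than five bits.

## VI. Systems of fixed dimension

We show that, near a suitable channel, $D$ one-letter Holevo quantities vary independently. For a channel $V$, a tuple $\dot V$ of traceless Hermitian matrices and $p\in\mathbb R^k$, put
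$$A(p):=\sum_xp_xV(x),\qquad\dot A(p):=\sum_xp_x\dot V(x).$$
The unit vectors of $\mathbb R^k$ are $e_1,\dots,e_k$.

**Lemma 15.** *Let all $V(x)$ be positive definite, and let $V(1)^{-1}V(2)$ have simple spectrum. Suppose that $\frac{d}{dt}\chi(p,V+t\dot V)|_{t=0}=0$ for every distribution $p$. Then*
$$\operatorname{tr}\big[\dot A(p)A(p)^l\big]=0\qquad(p\in\mathbb R^k,\ l=0,1,2,\dots).$$

*Proof.* The hypothesis says that
$$\operatorname{tr}\dot A(p)\ln A(p)=\sum_xp_x\operatorname{tr}\dot V(x)\ln V(x).\tag{7}$$
As $\dot A(p)$ is traceless, both sides are homogeneous of degree one. So (7) holds for all $p$ with positive entries.

Fix such a $p$ for which $V(1)^{-1}A(p)$ has simple spectrum. These $p$ form an open set, which is nonempty because it contains points near $e_2$. By Rellich's theorem [21, Chapter II], the matrices $A(p)+uV(1)$ have eigenvalues $\lambda_j(u)$ and orthonormal eigenvectors $\xi_j(u)$ which are real analytic in $u\in\mathbb R$.

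The derivative $\lambda_j'=\langle\xi_j,V(1)\xi_j\rangle$ is bounded below by a positive constant. Thus $\lambda_j$ has exactly one real zero $u_j$, and this zero is simple. The $u_j$ are the roots of $\det(A(p)+uV(1))$, so they are distinct.

Put $\alpha_j(u):=\langle\xi_j(u),\dot A(p+ue_1)\xi_j(u)\rangle$. By (7), the function $\sum_j\alpha_j\ln\lambda_j$ is affine for $u>0$. Continue this identity analytically, close to the real axis, along a loop which winds once around $u_j$ and around no other zero. The sum changes by $2\pi i\,\alpha_j$, while the affine function does not change. Hence $\alpha_j=0$ for every $j$.

It follows that $\operatorname{tr}[\dot A(p)A(p)^l]=\sum_j\alpha_j(0)\lambda_j(0)^l=0$. The left side is a polynomial in $p$ which vanishes on an open set, so it vanishes identically. ∎

*Proof of Theorem 5.* For the lower bound, we find $V\in\mathfrak F$ with positive definite outputs at which the differentials of the functions $\chi(p,\cdot)$ span a space of dimension at least $D$.

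In $\mathfrak C_d$, take $V(1)$ uniform and $V(2)$ with distinct entries. Suppose all the differentials vanish on a diagonal tuple $\dot V$. For $p$ near $e_2$ the entries of $A(p)$ are distinct, so Lemma 15 and the Vandermonde determinant give $\dot A(p)=0$. Hence $\dot V=0$, and the span has dimension $k(d-1)$.

In $\mathfrak Q_d$ we use the theorem of Reichstein and Vistoli [18]. Let $\Pi$ map a $k$-tuple of complex $d\times d$ matrices to the polynomial $\det(p_0\mathbb 1+\sum_xp_xV(x))$. The theorem states that for $k\ge3$ the image of $\Pi$ has dimension $(k-1)d^2+1$.

The differential $d\Pi$ therefore has this rank on a nonempty Zariski open set. Positive definite tuples are Zariski dense, so this set contains one for which $V(1)^{-1}V(2)$ has simple spectrum. Scaling its members to trace one preserves both properties. Since $\Pi$ is real on Hermitian tuples, $d\Pi$ has the same real rank on Hermitian directions. On traceless directions its rank is at least
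$$(k-1)d^2+1-k=D.$$
By Lemma 15 and Newton's identities, the common kernel of the differentials of the $\chi(p,\cdot)$ lies in the kernel of $d\Pi$. Their span thus has dimension at least $D$.

In either case, choose $D$ distributions whose differentials are independent. The corresponding map to $\mathbb R^D$ is a submersion at $V$, so its image has an interior point. Thus $\mathfrak F$ contains a $(1,D-1,s)$-cube for some $s>0$. Proposition 11 with $m=\lfloor c\,\epsilon^{-1/2}\rfloor$ gives the lower bound.

For the upper bound, note that unitary conjugation does not change any Holevo quantity. In $\mathfrak Q_d$ we may therefore assume that $V(1)$ is diagonal and that the first row of $V(2)$ is real. This leaves
$$(d-1)+(d^2-d)+(k-2)(d^2-1)=D$$
real parameters, for every $k\ge2$. In both classes the channels now form a $D$-dimensional convex body, with the constant channel $V_*(x)=\mathbb 1/d$ in its interior.

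The boundary of this body has a $\delta$-dense subset of size $O(\delta^{-(D-1)})$ in the norm $\max_x\|\cdot\|_1$. For each $V$ in this subset, the channels
$$tV+(1-t)V_*,\qquad t\in\delta\mathbb Z\cap[0,1],$$
form a chain under depolarizing maps. By Lemma 1, these chains are an $\epsilon/8$-net for $\delta=c\,\epsilon/\log(1/\epsilon)$. Proposition 9 completes the proof. ∎

## VII. Classical systems of arbitrary size

**Lemma 16.** *For small $\eta>0$, the class $\mathfrak C_\infty$ has an $\eta$-net of size at most $\exp(C\log^{2k-1}(1/\eta))$.*

*Proof.* Put $L:=\lceil\log(1/\eta)\rceil$. By Lemma 1 we have to approximate the functions $q\mapsto\chi(q,V)$ uniformly. Every distribution is within $2k\eta^2$ of one whose entries are at least $\eta^2$. By (1), this replacement changes $\chi$ by $o(\eta)$, uniformly in $V$. It is thus enough to consider such distributions.

Divide them into $O(L^{k-1})$ cells, according to the position $x_0$ of a largest entry and the integers $\lfloor8k\ln q_x\rfloor$ for $x\ne x_0$. Fix a cell and a point $p$ in it. Introduce coordinates $w$ by
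$$q_x=p_x\Big(1+\frac{w_x}{2k}\Big)\quad(x\ne x_0),\qquad q_{x_0}=1-\sum_{x\ne x_0}q_x.$$
On the cell, $|w_x|\le\frac12$. For complex $w$ with $|w_x|\le1$ we have $|q_x/p_x-1|\le\frac12$ for all $x$, including $x_0$, because $p_{x_0}\ge1/k$.

Write $qV$ for the output distribution and discard outputs which never occur. Then also $|qV(y)/pV(y)-1|\le\frac12$. The identity
$$\chi(q,V)=\sum_xq_xD(V(x)\|pV)-\sum_yqV(y)\log\frac{qV(y)}{pV(y)}$$
therefore extends $\chi$ holomorphically to the unit polydisc in $w$, with modulus at most $\frac32(\log k+1)$. This bound does not depend on the output alphabet.

By Cauchy's estimate, the Taylor coefficients obey the same bound. To specify $\chi$ on the cell within $\eta/4$, it suffices to give the $O(L^{k-1})$ coefficients of degree $O(L)$ in each variable, using $O(L)$ bits for each. All cells together need $O(L^{2k-1})$ bits. Two channels with the same description are at distance at most $\eta$. We keep one channel for each description that occurs. ∎

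For the lower bound, define for $p,v\in[0,\infty)^k$
$$\Phi(p,v):=(p\cdot v)\log(p\cdot v)-\sum_xp_xv_x\log(p_xv_x).$$
This function is homogeneous of degree one in each argument. A classical channel with transition probabilities $V(y|x)$ satisfies
$$\chi(p,V)=H(p)-\sum_y\Phi(p,V(y|\cdot)).$$
For an integer $L\ge2$ let
$$\mathcal A:=\Big\{0,\tfrac1L,\dots,\tfrac{L^2-1}{L}\Big\}^{k-1},\qquad v_a:=(e^{-a_1},\dots,e^{-a_{k-1}},1)\quad(a\in\mathcal A).$$
For $\theta\in\mathbb R^{\mathcal A}$ put $\phi_\theta(p):=\sum_a\theta_a\Phi(p,v_a)$. The following estimate is proved in Appendix B.

**Lemma 17.** *For every $\theta$ there is a distribution $p$ with $|\phi_\theta(p)|\ge2^{-CL}\|\theta\|_\infty$.*

*Proof of Theorem 6.* The upper bound follows from Lemma 16 and Proposition 9, with chains of length one.

For $\|\theta\|_\infty\le1$, let $V_\theta$ output $a\in\mathcal A$ on input $x$ with probability
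$$\frac{1+\theta_a}{2|\mathcal A|}\,(v_a)_x,$$
and output $x$ itself otherwise. Outputs of the second kind contribute nothing to the sum over $y$. Hence
$$\chi(p,V_\theta)=\chi(p,V_0)-\frac{\phi_\theta(p)}{2|\mathcal A|}.\tag{8}$$

Let $r+1:=|\mathcal A|=L^{2k-2}$. By Lemma 17 the functions $\Phi(\cdot,v_a)$ are linearly independent on the simplex. Choose distributions $P_0,\dots,P_r$ which maximize $|\det(\Phi(P_i,v_a))_{i,a}|$. By Cramer's rule, the Lagrange interpolation functions for these points have modulus at most one. Together with Lemma 17 this gives
$$(r+1)\max_i|\phi_\theta(P_i)|\ge\max_p|\phi_\theta(p)|\ge2^{-CL}\|\theta\|_\infty.$$
The linear map $\theta\mapsto(\phi_\theta(P_i))_i$ is therefore invertible, and its inverse has norm at most $2^{CL}$. By (8), $\mathfrak C_\infty$ contains a $(1,r,2^{-CL})$-cube.

Proposition 11 with $m=2^L$ yields
$$\log b_0(\epsilon,\mathfrak C_\infty)\ge L(L^{2k-2}-1)\qquad\text{for }\epsilon\le2^{-CL}.$$
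It remains to take $L=\lfloor C^{-1}\log(1/\epsilon)\rfloor$. ∎

## VIII. The effect of one additional qubit

Lemma 16 rests on the fact that one-letter Holevo quantities control a classical channel. For quantum outputs we use correlated inputs on several letters. On $n$ letters, they detect Fourier coefficients of order up to a constant times $2^n$ in the distribution of a phase.

Let $k\ge4$. For an angle $\vartheta$, let $W_\vartheta$ map the letters $1,2,3,4$ to the pure states
$$|0\rangle,\qquad|1\rangle,\qquad\frac{|0\rangle+|1\rangle}{\sqrt2},\qquad\frac{|0\rangle+e^{i\vartheta}|1\rangle}{\sqrt2},$$
and all further letters to $|0\rangle$.

**Lemma 18.** *Let $n\ge2$, $N=2^n$ and $0\le j\le N/4$. There is a distribution $P_j$ on $\mathcal X^n$ such that, for all angles $\vartheta_1,\dots,\vartheta_n$,*
$$\chi(P_j,W_{\vartheta_1}\otimes\dots\otimes W_{\vartheta_n})=n-a_0-\sum_{l\ge1}a_{lN}\cos(lj\vartheta_1).$$
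*Here $a_0$ is a constant, and $a_l=\dfrac{2\log e}{l(l^2-1)}$ for $l\ge2$.*

*Proof.* Let $(y_t)_{t\in\mathbb Z_N}$ be the cyclic Gray code on $n$ bits, arranged so that the first bit changes at every second step. This bit changes from $0$ to $1$ at $N/4$ steps. Mark $j$ of these steps.

For each step $t$ we form an input word. At the positions where $y_t$ and $y_{t+1}$ agree, use the letter producing their common bit. At the remaining position use the letter $4$ if the step is marked, and $3$ otherwise. Let $P_j$ be uniform on these $N$ words.

The output for step $t$ is the pure state $(|y_t\rangle+e^{i\alpha_t}|y_{t+1}\rangle)/\sqrt2$, where $\alpha_t=\vartheta_1$ on marked steps and $\alpha_t=0$ on the others. The average output is
$$\frac1N\Big(\mathbb 1+\frac{G+G^*}{2}\Big),\qquad\text{where }G|y_t\rangle:=e^{i\alpha_t}|y_{t+1}\rangle.$$
The eigenvalues of $G$ are the $N$ distinct $N$-th roots of $e^{ij\vartheta_1}$. With $\psi(x):=(1+\cos x)\log(1+\cos x)$, the Holevo quantity is therefore
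$$n-\frac1N\sum_{t=0}^{N-1}\psi\Big(\frac{j\vartheta_1+2\pi t}{N}\Big).$$

Multiply the Fourier series
$$\ln(1+\cos x)=-\ln2+2\sum_{l\ge1}\frac{(-1)^{l+1}}{l}\cos lx$$
by $1+\cos x$. For $l\ge2$, the coefficient of $\cos lx$ in $\psi$ comes out as $(-1)^la_l$, so the series of $\psi$ converges absolutely. Averaging over $t$ keeps exactly the frequencies divisible by $N$, and these are even. ∎

*Proof of Theorem 7.* For the lower bound it suffices to take $d=2$. Let $n\ge5$, $N=2^n$ and $R=N/8$. For an integer $Q>2R$, let $\vartheta$ range over the $Q$ multiples of $2\pi/Q$. For $\theta_R,\dots,\theta_{2R-1}\in[-1,1]$ define
$$q_\theta(\vartheta):=\frac1Q\Big(1+\frac1R\sum_{j=R}^{2R-1}\theta_j\cos j\vartheta\Big),\qquad V_\theta(x):=\bigoplus_\vartheta q_\theta(\vartheta)W_\vartheta(x).$$
Then $q_\theta$ is a distribution and $V_\theta\in\mathfrak H_2$.

The angles are part of the output and are independent of the input. So $\chi(P_j,V_\theta^{\otimes n})$ is the average of the expression in Lemma 18 over $\vartheta_1\sim q_\theta$, and it is affine in $\theta$.

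Let $R\le j,j'<2R$. As $Q\to\infty$, the coefficient of $\theta_{j'}$ in this function tends to
$$-\frac1R\sum_{l\ge1}a_{lN}\int_0^{2\pi}\cos(lj\vartheta)\cos(j'\vartheta)\,\frac{d\vartheta}{2\pi}=-\frac{a_N}{2R}\,\delta_{jj'}.$$
The terms with $l\ge2$ vanish because $lj\ge2R>j'$. For large $Q$, the image of $[-1,1]^R$ thus contains a cube of side $a_N/(2R)\ge8N^{-4}$.

Hence $\mathfrak H_2$ contains an $(n,R-1,8N^{-4})$-cube. Since $(2k)^n=N^{1+\log k}$, Proposition 11 with $m=2$ gives
$$\log b_0(\epsilon,\mathfrak H_2)\ge\frac N8-1\qquad\text{for }\epsilon\le N^{-9-\log k}.$$
Taking the largest admissible $N$ proves the lower bound, for any $c<1/(9+\log k)$.

For the upper bound, let $V=\bigoplus_yV_y\in\mathfrak H_d$. Write $V_y=w_yA_y$ with $w_y:=\sum_x\operatorname{tr}V_y(x)$, omitting zero blocks. Then $\sum_yw_y=k$, and the tuples $A_y$ lie in the unit ball of a $kd^2$-dimensional real space with norm $\max_x\|\cdot\|_1$. Divide this ball into $J\le(6k/\delta)^{kd^2}$ pieces of diameter at most $\delta/k$.

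Replace each $A_y$ by the $w$-weighted average of the tuples in its piece. The result is a channel within $\delta$ of $V$ in the same norm. In this channel, the blocks belonging to one piece are proportional to each other. They can be merged without changing any Holevo quantity.

The merged channels have $J$ blocks, so they have a $\delta$-dense subset of size at most $(3/\delta)^{kd^2J}$. For $\delta=\epsilon^2$, Lemma 1 makes this subset an $\epsilon/8$-net for $\mathfrak H_d$, of size at most $\exp(\epsilon^{-C})$. Proposition 9 completes the proof. ∎

## IX. Conclusion

The gap between the two capacities of [4] can be closed to within $\epsilon$ by finitely many bits in each class considered here. The number of bits is polynomial in $1/\epsilon$ for fixed dimension and quasi-polynomial for classical systems of arbitrary size. With at least four sender letters, one additional qubit makes it exponential in a power of $1/\epsilon$. Amounts of the same growth types are already needed to obtain any positive rate.

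We have not determined the exact exponent in Theorem 5. Lemma 13 serves all patterns on a grid of spacing $1/m$ at a rate of order $m^{-2}$, whereas continuity only excludes rates above order $m^{-1}\log m$. Closing this gap resembles the problem of secret sharing for staircase access structures [22]. We have also not decided whether the exponential lower bound holds for $k=2$ or $k=3$, and our upper bounds keep the quantum dimension $d$ fixed.

## Appendix A: Proof of Lemma 12

The idea of running over all Boolean functions at once is taken from [12, 13]; see also [14].

Identify $Z$ with the group $\mathbb Z_m^r$, with unit vectors $e_i$. Let $\mathcal G$ be the space of all functions $g:Z\to\mathbb F_2$, and put $\ell:=|\mathcal G|/4$. Write $g^a(y):=g(y+a)$. Take independent uniform bits $R_i(g)$ for $0\le i\le r$ and $g\in\mathcal G$. Define
$$M_{i,j}:=\big(R_{i-1}(g)+R_i(g^{je_i})\big)_{g\in\mathcal G},\qquad Y_1:=\big(R_r(g)\big)_{g:\,g(0)=1}.$$

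Fix $z\in Z$. Since shifts permute $\mathcal G$, the bits $R_i(g)$ fall into disjoint paths
$$R_0(g),\quad R_1(g^{z_1e_1}),\quad R_2(g^{z_1e_1+z_2e_2}),\quad\dots,\quad R_r(g^z),$$
one for each $g$. The strings $M_{i,z_i}$ consist exactly of the sums of neighbours on these paths. The last bit of a path belongs to $Y_1$ exactly when $g(z)=1$. So $(Y_1,M_{1,z_1},\dots,M_{r,z_r})$ determines the bits $R_0(g)$ with $g(z)=1$. Conditionally on this tuple, the bits $R_0(g)$ with $g(z)=0$ are independent and uniform.

Let $f$ be the indicator of $Z\setminus S$. As $S$ is a pattern, $\mathcal G_0:=\{0,f,1,1+f\}$ is a subgroup of order four. Let $K$ consist of one fresh uniform bit for each of its $\ell$ cosets. Let $Y_2$ contain, for each unordered pair $\{g,g+f\}$, the bit
$$K_{g+\mathcal G_0}+R_0(g)+R_0(g+f).$$
Put $Y:=(Y_1,Y_2)$.

If $z\in S$, then $f(z)=0$. Each coset then contains a pair whose members both equal $1$ at $z$, so $K$ is determined. If $z\notin S$, each pair has a member which vanishes at $z$. The pairs are disjoint, so the bits of $Y_2$ are masked by independent uniform bits. Hence $K$ is independent of $(Y,M_{1,z_1},\dots,M_{r,z_r})$. ∎

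## Appendix B: Proof of Lemma 17

Assume $\|\theta\|_\infty=1$. For $u\in\mathbb R^{k-1}$ write $\Sigma u:=\sum_{x<k}u_x$, and put
$$p(u):=(e^{u_1},\dots,e^{u_{k-1}},1),\qquad g(u):=\frac{e^{\Sigma u/k}}{1+\sum_{x<k}e^{u_x}}.$$
Among the $k$ numbers $u_1,\dots,u_{k-1},0$, the maximum exceeds the mean by at least $\|u\|_\infty/k$. Hence $g(u)\le e^{-\|u\|_\infty/k}$.

We have $\partial_{p_1}\partial_{p_k}\Phi(p,v)=(\log e)\,v_1v_k/(p\cdot v)$. Therefore
$$G(u):=(\ln2)\,e^{\Sigma u/k}\,(\partial_{p_1}\partial_{p_k}\phi_\theta)(p(u))=\sum_{a\in\mathcal A}\nu_a\,g(u-a),$$
where $\nu_a:=\theta_ae^{-a_1+\Sigma a/k}$. Note that $e^{-L}\le\|\nu\|_\infty\le e^L$.

Dirichlet's integral gives the Fourier transform of $g$ in terms of Euler's gamma function:
$$\hat g(\xi)=\Gamma\big(\tfrac1k+i\Sigma\xi\big)\prod_{x<k}\Gamma\big(\tfrac1k-i\xi_x\big).$$
The gamma function has no zeros, so Stirling's formula shows that $|\hat g|\ge2^{-CL}$ on $[-\pi L,\pi L]^{k-1}$. The functions $e^{-i\xi\cdot a}$, $a\in\mathcal A$, are orthogonal on this cube. Plancherel's theorem thus gives
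$$\|G\|_2\ge2^{-CL}.$$
On the other hand, $|G(u)|\le2^{CL}e^{-\|u\|_\infty/k}$. So at least half of $\|G\|_2^2$ comes from a cube $\|u\|_\infty\le CL$, and $|G|\ge2^{-CL}$ at some point of that cube. We have found a vector $p$ with
$$p_k=1,\qquad\|p\|_1\le2^{CL},\qquad\beta:=|\partial_{p_1}\partial_{p_k}\phi_\theta(p)|\ge2^{-CL}.$$

Where $p_k\ge1$ we have $p\cdot v_a\ge1$, and the entries of $v_a$ are at most one. There the first partial derivatives of $\partial_{p_1}\partial_{p_k}\phi_\theta$ are bounded by $2|\mathcal A|$. With $t:=\beta/(8|\mathcal A|)$ it follows that
$$|\phi_\theta(p+te_1+te_k)-\phi_\theta(p+te_1)-\phi_\theta(p+te_k)+\phi_\theta(p)|\ge\tfrac12t^2\beta.$$
At one of these four points, $|\phi_\theta|\ge t^2\beta/8\ge2^{-CL}$. Since $\phi_\theta$ is homogeneous of degree one, normalizing that point to a distribution loses at most a further factor $2^{CL}$. ∎
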